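\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\mathrm{cl}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\title{Multistage Portfolio Optimization: Trading Dates versus Assets in Conic Market Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions of the initial endowment occur as optimal values of portfolio problems with component-wise utility in Kabanov's model of proportional transaction costs. For any fixed number $d\ge2$ of assets, we prove that each additional period produces value functions that cannot be approximated with fewer periods, whatever the utilities and the number of scenarios. Nevertheless, the value functions of all horizons together are nowhere dense among the concave nondecreasing functions, and we give an explicit piecewise linear function that they cannot approach.

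One auxiliary asset removes both limitations: with it, a single period suffices to approximate every concave nondecreasing function of the original $d$ holdings. We prove this in a set-valued form. The negative results rest on the rigidity of matrices of duality gaps.
\end{abstract}

\section{Introduction}

In Kabanov's conic market model \cite{K99,Sch04}, a portfolio is a vector of physical holdings, and no asset is singled out as a numeraire. The optimal value of a portfolio problem is therefore a function of several variables. Campi and Owen \cite{CO} study this function for multivariate utilities. Another line of work gives each asset its own utility and treats the problem by set or vector optimization \cite{BL,HW,HRZ}. In particular, Bassett and L\^e \cite{BL} extend the set-valued duality theory from one period to several. These papers concern duality and the existence of solutions in a given market.

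In this paper, we let the market and the utilities vary, and ask what the passage to several periods adds. Could the value of a multistage problem, as a function of the endowment, always have come from a shorter problem with more scenarios and different utilities? Given enough periods, is there any restriction on this function beyond concavity and monotonicity? Similar inverse problems for excess demand \cite{Deb} and for optimal growth \cite{BM} are known for having almost no restrictions. To our knowledge, the questions have not been raised for conic markets.

We find that dates and assets play very different roles. With the number of assets fixed, every period gives something new, even up to approximation (Theorem \ref{thm:dates}). Yet a generic concave nondecreasing function cannot be approximated with any number of periods (Theorem \ref{thm:never}). On the other hand, one auxiliary asset, of which the agent initially holds nothing, allows every such function to be approximated in one period (Theorem \ref{thm:asset}).

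The closest methods come from convex geometry. Shephard \cite{She} showed that an indecomposable polytope admits only trivial approximations by Minkowski sums. This principle has led to depth lower bounds for polytopes and convex neural networks built from sums and pointwise maxima, both exact \cite{Val,BBHRY} and approximate \cite{BBY}. From these works we take the plan of following an indecomposable piece backward through a computation. In our setting the nonlinear operation is trading, a supremal convolution with a cone, which moves the points where a function is evaluated. We therefore follow a matrix of duality gaps, which splits additively under trading as well as under expectation. An obstruction to approximation at every depth is proved in \cite{BBHRY} for monotone networks, using an order property of gradients. Ours is of another kind, since it survives all affine changes of variables.

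Section 2 recalls the market model and some convex analysis, and Section 3 defines the classes of value functions. Section 4 develops the rigidity of gap matrices. Section 5 contains the three main results, and Section 6 illustrates the first two with two assets.

\section{Preliminaries}

\subsection{Conic Market Model}

Throughout, $d\ge2$, the unit vectors of $\R^d$ are $e_1,\dots,e_d$, and $\one$ is a vector of ones. We write $z>0$ when all components of $z$ are positive. Probability spaces are finite, every scenario has positive probability, and filtrations $(\cF_t)_{t=0}^T$ start from the trivial algebra.

A \emph{bid-ask matrix} has positive entries with $\pi^{ii}=1$ and $\pi^{ij}\le\pi^{ik}\pi^{kj}$. Its \emph{solvency cone} is generated by the vectors $e_i$ and $\pi^{ij}e_i-e_j$. The matrix $\pi^{ij}=s_j/s_i$, whose cone is $\{x:\ip sx\ge0\}$, is called \emph{frictionless with prices} $s>0$. The positive polar of a cone $K$ is denoted by $K^+$.

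Given an adapted process of cones $(K_t)$, the positions attainable from $x\in\R^d$ form the polyhedron
$$A_T(x)=\{x-\xi_0-\dots-\xi_T:\ \xi_t\text{ is $\cF_t$-measurable and }\xi_t\in K_t\}.$$
A \emph{consistent pricing process} is a martingale $Z>0$ with $Z_t\in K_t^+$ for all $t$. It satisfies
\begin{equation}\label{eq:budget}
\E\ip{Z_T}{X}\le\ip{Z_0}{x}\qquad\text{for }X\in A_T(x).
\end{equation}

\begin{definition}
A \emph{market} is an adapted process of solvency cones that has a consistent pricing process.
\end{definition}

By the theorem of Kabanov and Stricker \cite{KS}, a bid-ask process on a finite space has a consistent pricing process if and only if $A_T(0)$ contains no nonnegative position other than $0$. Our markets are thus the arbitrage-free markets of \cite{BL}.

\subsection{Concave Functions}

Let $\cW_d$ be the set of concave, coordinate-wise nondecreasing functions $\R^d\to\R$, with the topology of locally uniform convergence. An affine function $\ell$ \emph{supports} a concave function $f$ if $\ell\ge f$, with equality somewhere.

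We use two standard facts from \cite{Roc}. First, a supporting function of a sum of finite concave functions is a sum of supporting functions of the summands (Theorem 23.8). Second, if finite concave functions on an open convex set converge on a dense subset to a finite concave function, they converge locally uniformly (Theorem 10.8). The same holds for concave-convex functions on a product of open convex sets that converge on a product of dense subsets (Theorems 35.1 and 35.4).

\section{Problem Formulation}

A \emph{model} consists of a market and a utility $U(x)=(u_1(x_1),\dots,u_d(x_d))$. As in \cite{BL}, each $u_i:\R\to\R$ is strictly concave, strictly increasing and differentiable, with $u_i'(-\infty)=\infty$ and $u_i'(\infty)=0$. The value of the set-valued portfolio problem is the closed convex set
$$\overline p(x)=\cl\bigcup_{X\in A_T(x)}\left(\E[-U(X)]+\R^d_+\right).$$
It is the intersection over $z>0$ of the half-spaces $\{p:\ip zp\ge-V(x,z)\}$, where
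\begin{equation}\label{eq:P}\tag{$\mathcal P$}
V(x,z)=\sup_{X\in A_T(x)}\E\ip z{U(X)}.
\end{equation}

\begin{definition}
$\cV_d(T)$ is the set of \emph{value functions} $V(\cdot,z)$, as $z>0$ and the model range over all choices with $d$ assets and horizon $T$.
\end{definition}

Repeating the last date shows that $\cV_d(T-1)\subseteq\cV_d(T)$. Our negative results concern a single weight $z$, so they also rule out reproducing the whole map $\overline p$.

\begin{lemma}\label{lem:bellman}
The supremum in \eqref{eq:P} is attained, and $\cV_d(T)\subseteq\cW_d$. Every $f\in\cV_d(T)$ has the form
\begin{equation}\label{eq:trade}
f(x)=\max_{\xi\in K}g(x-\xi)
\end{equation}
for a convex cone $K$. If $T\ge1$, then $g$ is a positive combination of members of $\cV_d(T-1)$. If $T=0$, then $g$ is a sum of $d$ concave functions of one coordinate each.
\end{lemma}

\begin{proof}
By \eqref{eq:budget}, the objective is at most $\ip{Z_0}x+\E\sum_i(z_iu_i(X_i)-Z_T^iX_i)$. Each summand is bounded above and tends to $-\infty$ as $|X_i|\to\infty$. Since $A_T(x)$ is closed, a maximizer exists. Concavity and monotonicity follow from $A_T(x)=x+A_T(0)$. For \eqref{eq:trade}, take $K=K_0$ and, if $T\ge1$, condition on the atoms of $\cF_1$.
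\end{proof}

In constructions it is convenient to forbid some exchanges and to use utilities with kinks. In a \emph{relaxed model}, each $K_t$ is generated by the $e_i$ and an arbitrary finite list of vectors $\pi e_i-e_j$ with $\pi>0$. A consistent pricing process is still required. Each $u_i:\R\to\R$ is only assumed concave, nondecreasing and bounded above.

\begin{lemma}\label{lem:relax}
At any finite set of pairs $(x,z)$, the value \eqref{eq:P} of a relaxed model can be approximated arbitrarily well by that of a model on the same filtered probability space.
\end{lemma}

\begin{proof}
The functions $\int_0^1u_i(r-s/n)\,ds-e^{-r}/n$ satisfy the assumptions on a model. They lie below $u_i$ and converge to it pointwise, so the values converge. We may therefore assume that the utilities are those of a model.

Let $Z$ be a consistent pricing process. Form $K_t^n$ by adding to $K_t$ the generators $n(Z_t^j/Z_t^i)e_i-e_j$ for all $i\ne j$. Then $Z$ remains consistent, so the product of the rates around any cycle is at least $1$. The least products of rates along chains from $i$ to $j$ therefore form a bid-ask matrix, and its solvency cone is $K_t^n$.

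Fix $(x,z)$. As in Lemma \ref{lem:bellman}, there is a maximizer $X$ for the cones $K_t$. Let $Y$ be the martingale with $Y_T^i=z_iu_i'(X_i)>0$. The first-order conditions give $Y_t\in K_t^+$ and $\E\ip{Y_T}X\ge\ip{Y_0}x$. For large $n$, $Y$ is also consistent for $(K^n_t)$. By \eqref{eq:budget} and concavity, $X$ is then optimal in the enlarged market as well.
\end{proof}

\section{Rigidity of Duality Gaps}

In this section we record a concave function through the gaps between its graph and finitely many supporting functions. These gaps are Bregman divergences \cite{Bre}. For a polyhedral function they form a slack matrix, as in \cite{Yan}.

\begin{definition}
A \emph{gap matrix} of a concave function $f:\R^d\to\R$ is a matrix
$$D_{kl}=\lambda\left(\ell_l(x^k)-f(x^k)\right),$$
where $\lambda>0$, the $x^k$ are points of $\R^d$, and the affine functions $\ell_l$ support $f$. We write $y^l$ for the gradient of $\ell_l$, and associate with these data the spaces
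$$\cX(D)=\{(a(x^k))_k:a\text{ affine}\},\qquad \cY(D)=\{(a(y^l))_l:a\text{ affine}\}.$$
\end{definition}

Both spaces contain $\one$ and have dimension at most $d+1$. Differences of columns of $D$ lie in $\cX(D)$, and differences of rows lie in $\cY(D)$. Submatrices and positive multiples of gap matrices are again gap matrices.

\begin{lemma}\label{lem:split}
Let $D$ be a gap matrix of $f$.
\begin{enumerate}
\item[(a)] If $f$ is a positive combination of finite concave functions $f_i$, then $D=\sum_iD_i$, where $D_i$ is a gap matrix of $f_i$ with the same points.
\item[(b)] If $f$ is given by \eqref{eq:trade} with $g$ finite and concave, then $D=D'+E$, where $D'$ is a gap matrix of $g$, and $E\ge0$ has its rows in $\cY(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the sum rule. For (b), let $\ell$ support $f$ at $x$, with gradient $y$. For all $\xi\in K$ we have $\ell(x+\xi)\ge f(x+\xi)\ge f(x)=\ell(x)$, so $y\in K^+$. Moreover $\ell\ge f\ge g$, and a maximizer $\xi$ at $x$ gives $g(x-\xi)=\ell(x)\ge\ell(x-\xi)$. Hence $\ell$ supports $g$. If $\xi^k$ is a maximizer at $x^k$, then
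\[D_{kl}=\lambda\left(\ell_l(x^k-\xi^k)-g(x^k-\xi^k)\right)+\lambda\ip{y^l}{\xi^k}.\qedhere\]
\end{proof}

Next we describe data that resist these two splittings.

\begin{definition}
Given finitely many points $x^k$ and affine functions $\ell_l$, put
$$c_k=\min_l\ell_l(x^k),\qquad S_{kl}=\ell_l(x^k)-c_k,\qquad I=\{(k,l):S_{kl}=0\}.$$
We call $x^k$ and $\ell_l$ \emph{incident} if $(k,l)\in I$. The data form a \emph{configuration} if the points affinely span $\R^d$, the gradients affinely span $\R^d$, and every function is incident to some point. In that case $S$ is a gap matrix of $\min_l\ell_l$. The configuration is
\begin{itemize}
\item \emph{pinned} if, at each point, the gradients of the incident functions affinely span $\R^d$;
\item \emph{rigid} if every matrix that vanishes on $I$ and has its column differences in $\cX(S)$ is a multiple of $S$.
\end{itemize}
A concave function $f$ \emph{fits} the configuration within $\eps$ if $f(x^k)\ge c_k-\eps$ for all $k$, and $f\le\min_l\ell_l+\eps$ on the closed unit balls around the points.
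\end{definition}

\begin{lemma}\label{lem:fit}
If $f_n$ fits a configuration within $\eps_n\to0$, then the $f_n$ have gap matrices converging to $S$.
\end{lemma}

\begin{proof}
Clearly $f_n(x^k)\to c_k$. Given $l$, choose an incident $x^k$, and let $\tilde x$ maximize $f_n(x)-\ell_l(x)-\|x-x^k\|^2$ on the unit ball around $x^k$. Comparison with $x^k$ gives $\|\tilde x-x^k\|^2\le2\eps_n$ and $|f_n(\tilde x)-\ell_l(\tilde x)|\le\eps_n$. For large $n$ the maximizer is interior, so $y^l+2(\tilde x-x^k)$ is a supergradient of $f_n$ at $\tilde x$. The corresponding supporting functions converge to $\ell_l$.
\end{proof}

For a matrix $M$, let $|M|$ be the sum of the absolute values of its entries, $\|M\|$ its Euclidean norm, and $M_I$ its restriction to $I$. If $M\ne0$, put $\widehat M=M/|M|$.

\begin{lemma}\label{lem:local}
For each configuration there are $\delta>0$ and $C\ge1$ such that the following hold for every nonzero gap matrix $D$ with $\|\widehat D-\widehat S\|\le\delta$.
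\begin{enumerate}
\item[(a)] $D$ is not a gap matrix of a function of one coordinate.
\item[(b)] If the configuration is pinned, then $|E|\le C|E_I|$ for all $E$ with rows in $\cY(D)$.
\item[(c)] If it is rigid, then $\|N\|\le C\|N_I\|$ for all $N$ whose entries sum to zero and whose column differences lie in $\cX(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the points and the gradients of the configuration both span, $\cX(S)$ has a basis consisting of $\one$ and $d$ column differences of $\widehat S$. For small $\delta$, the vector $\one$ and the corresponding differences of $\widehat D$ are still independent. As $\dim\cX(D)\le d+1$, they are a basis of $\cX(D)$. Thus $\cX(D)$ has a basis depending continuously on $\widehat D$, wherever the points of $D$ may be. The same argument applies to $\cY(D)$. For a function of one coordinate we have $\dim\cY(D)\le2<d+1$, which proves (a).

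When $D=S$, the maps $E\mapsto E_I$ and $N\mapsto(N_I,\sum_{k,l}N_{kl})$ are injective on the matrices with rows in $\cY(S)$ and with column differences in $\cX(S)$, respectively. This follows from the definitions of pinned and rigid. In the bases just described, both maps depend continuously on $\widehat D$. They are therefore uniformly injective for small $\delta$, which proves (b) and (c).
\end{proof}

Let $\cH_d$ be the smallest class of finite concave functions that contains those of one coordinate and is closed under positive combinations and under \eqref{eq:trade}, for any convex cone for which the maximum is attained everywhere. By Lemma \ref{lem:bellman}, $\cH_d$ contains every $\cV_d(T)$.

Applying Lemma \ref{lem:local} repeatedly would lose a constant factor at each operation. To avoid this loss we use a quadratic function that is concave in the directions along which a splitting is possible, a device familiar from compensated compactness \cite{Tar}.

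\begin{proposition}\label{prop:trap}
If a configuration is pinned and rigid, then $S$ is not a limit of gap matrices of functions in $\cH_d$.
\end{proposition}

\begin{proof}
Work on the simplex $\Delta=\{M\ge0:|M|=1\}$. Decrease $\delta$ so that $\|M-\widehat S\|\le\delta$ implies $|M_I|\le1/(2C)$, and put
$$Q(M)=\|M-\widehat S\|^2-C^2\|M_I\|^2,\qquad \psi(M)=Q(M)+24C^3|M_I|.$$
On $\Delta$, the function $Q$ is $6C^2$-Lipschitz and $|M_I|$ is linear. Also $\|M_I\|^2\le|M_I|$, so $\psi(M)\ge\|M-\widehat S\|^2$.

Call $f$ \emph{trapped} if it has a gap matrix $M\in\Delta$ with $\psi(M)<\delta^2$. Lemma \ref{lem:local} applies to any such $M$. Since $\psi(\widehat S)=0$, it suffices to show that no member of $\cH_d$ is trapped. Functions of one coordinate are not, by Lemma \ref{lem:local}(a). We show that if the result of an operation is trapped, then so is one of its inputs.

\emph{Positive combinations.} By Lemma \ref{lem:split}(a), after discarding zero terms, $M=\sum_ip_iM_i$ is a convex combination of gap matrices $M_i\in\Delta$ of the summands, with the same points. Lemma \ref{lem:local}(c) applies to $N_i=M_i-M$, so
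$$\sum_ip_i\psi(M_i)-\psi(M)=\sum_ip_i\left(\|N_i\|^2-C^2\|(N_i)_I\|^2\right)\le0.$$
Hence $\psi(M_i)\le\psi(M)$ for some $i$.

\emph{Trading.} Write $M=D'+E$ as in Lemma \ref{lem:split}(b), and let $\theta=|E|$. By Lemma \ref{lem:local}(b), $\theta\le C|E_I|\le C|M_I|\le1/2$. The gap matrix $M'=D'/(1-\theta)\in\Delta$ of $g$ satisfies $M'-M=(\theta M-E)/(1-\theta)$. Consequently,
$$\|M'-M\|\le\frac{2\theta}{1-\theta},\qquad |M'_I|-|M_I|=\frac{\theta|M_I|-|E_I|}{1-\theta}\le-\frac{\theta}{2C(1-\theta)}.$$
So $Q$ increases by at most $12C^2\theta/(1-\theta)$, and the second term of $\psi$ decreases by at least this amount. Thus $\psi(M')\le\psi(M)$.
\end{proof}

\section{Dates and Assets in Portfolio Optimization}

We now turn to the main results. The first says that no period is redundant.

\begin{theorem}\label{thm:dates}
For all $d\ge2$ and $T\ge1$, there is a model with $d$ assets, horizon $T$ and $2T+1$ scenarios that has a value function outside $\cl\cV_d(T-1)$. In particular,
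$$\cl\cV_d(0)\subsetneq\cl\cV_d(1)\subsetneq\cl\cV_d(2)\subsetneq\cdots.$$
\end{theorem}

The proof uses a nested family of configurations and two lemmas. Fix $T$ and define the linear forms
\begin{gather*}
\beta_i=x_i+\dots+x_d\quad(3\le i\le d),\qquad \gamma=\frac1{d-1}\sum_{i=3}^d\beta_i,\\
\alpha_0=x_1+\dots+x_d,\qquad\sigma=\alpha_0-\gamma,\qquad\tau=\frac{x_1-x_2}2,\qquad
\alpha_j=\alpha_0+\frac{j^2\sigma-j\tau}{T^2}\quad(|j|\le T).
\end{gather*}
When $d=2$, there are no $\beta_i$ and $\gamma=0$. The forms $\sigma,\tau,\beta_3,\dots,\beta_d$ are coordinates on $\R^d$, and we use them to define two families of points.
\begin{itemize}
\item For $3\le i\le d$, the point $w_i$ has $\sigma=\tau=0$, $\beta_i=2$, and all other $\beta$'s equal to $1$.
\item For $-T<k\le T$, the point $v_k$ has all $\beta$'s equal to $1$, and
$$\sigma=\frac{T^2}{(d-1)(T^2-k(k-1))}>0,\qquad\tau=(2k-1)\sigma.$$
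\end{itemize}
Substitution gives
\begin{equation}\label{eq:slack}
\alpha_j(w_i)=1,\qquad\alpha_j(v_k)=1+\frac{\sigma(v_k)}{T^2}(j-k)(j-k+1).
\end{equation}
For $1\le m\le T$, let $\Gamma_m$ consist of the points $0$, $w_i$ and $v_k$ with $-m<k\le m$, together with the functions $1$, $\beta_i$ and $\alpha_j$ with $|j|\le m$. Call its matrix $S_m$. The minimum of the functions is $0$ at the origin and $1$ at the other points. The only pairs that are \emph{not} incident are
\begin{equation}\label{eq:pattern}
(0,1),\qquad(w_i,\beta_i),\qquad(v_k,\alpha_j)\text{ with }j\notin\{k-1,k\}.
\end{equation}

\begin{lemma}\label{lem:lower}
$S_m$ is not a limit of gap matrices of functions in $\cV_d(m-1)$.
\end{lemma}

\begin{proof}
We first check that $\Gamma_m$ is a pinned configuration. The $w_i$ are a basis of $\{\sigma=\tau=0\}$, and together with any two of the $v_k$ they are a basis of $\R^d$. So the points span. At the origin, the differences of incident functions span $\sigma$, $\tau$ and the $\beta_i-\gamma$. The latter sum to $\gamma$, so we obtain all the coordinates. At the other points the constant $1$ is incident, so we only need the incident forms to span linearly. At $w_i$ they span $\sigma,\tau,\gamma$ and the $\beta$'s other than $\beta_i$, hence also $\beta_i$. At $v_k$ they include all the $\beta$'s, as well as $\alpha_{k-1}$ and $\alpha_k$. The last two are independent on the span of $e_1,e_2$, because
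\begin{equation}\label{eq:rates}
r_j:=\frac{\alpha_j(e_2)}{\alpha_j(e_1)}=\frac{T^2+j^2+j/2}{T^2+j^2-j/2}
\end{equation}
is strictly increasing for $|j|\le T$.

Next, for $m\ge2$, let $\Gamma_m'$ have the points of $\Gamma_m$ and the functions of $\Gamma_{m-1}$, and call its matrix $S_m'$. We claim that it is rigid. Each of its functions is incident to an affinely spanning set of points. For $\alpha_j$, take $0,v_j,v_{j+1}$ and the $w_i$. The points $v_0,v_1,v_2$ are not collinear, so they span the plane on which all $\beta$'s equal $1$. For the constant $1$, take these three and the $w_i$. For $\beta_i$, take the same set with $w_i$ replaced by $0$. Now let $M$ vanish on the incident pairs and have column differences in $\cX(S_m')$. By \eqref{eq:pattern}, subtracting a multiple of $S'_m$ makes the column of the constant $1$ vanish. Every column is then an affine function of the points that vanishes on a spanning set, so it is zero. This proves the claim.

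We now use induction on $m$. Suppose that gap matrices $D^n$ of functions in $\cV_d(m-1)$ converge to $S_m$. By Lemmas \ref{lem:bellman} and \ref{lem:split}(b), $D^n=G^n+E^n$, where $G^n$ is a gap matrix of the function $g_n$ in \eqref{eq:trade}. Since $0\le E^n_I\le D^n_I\to0$, Lemma \ref{lem:local}(b) gives $E^n\to0$. Thus $G^n\to S_m$.

Let $m=1$. Then $G^n$ is a sum of $d$ gap matrices of functions of one coordinate. For any such matrix $M$ and any fixed $k_0,l_0$, the matrix
\begin{equation}\label{eq:double}
\left(M_{kl}-M_{kl_0}-M_{k_0l}+M_{k_0l_0}\right)_{k,l}
\end{equation}
has rank at most one. The summands are nonnegative, hence bounded. Passing to a subsequence, we write $S_1$ as a sum of $d$ nonnegative matrices with this rank property. But $S_1$ has $d+1\ge3$ rows, the column of $\alpha_0$ is zero, and the remaining columns form a positive diagonal matrix after reordering. Some summand must therefore have two positive diagonal entries. Taking for $k_0$ a third row and for $l_0$ the zero column gives rank at least two in \eqref{eq:double}, a contradiction.

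Let $m\ge2$. Delete the columns of $\alpha_{\pm m}$ from $G^n$ and normalize, obtaining $M^n\to\widehat{S'_m}$. By Lemma \ref{lem:split}(a), $M^n$ is a convex combination of normalized gap matrices of functions in $\cV_d(m-2)$, with the same points. One of them, say $P^n$, has $|P^n_I|\le|M^n_I|$. Lemma \ref{lem:local}(c) for $\Gamma_m'$ gives $\|P^n-M^n\|\le2C|M_I^n|\to0$. Deleting the rows of $v_m$ and $v_{1-m}$ and rescaling, we obtain gap matrices converging to $S_{m-1}$. This contradicts the induction hypothesis.
\end{proof}

In the matching construction, rare scenarios act as margin requirements. Adverse scenarios are used to enforce a position, for a different purpose, in \cite[Section 6]{JAB}.

\begin{lemma}\label{lem:upper}
For $0<\eps\le1$, there is a relaxed model with horizon $T$ and $2T+1$ scenarios that has a value function fitting $\Gamma_T$ within $2T\eps$.
\end{lemma}

\begin{proof}
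We identify linear forms with their coefficient vectors. For $1\le m\le T$, put
$$s_{\pm m}=\alpha_{\pm m}-\alpha_{\pm(m-1)}=\frac{(2m-1)\sigma\mp\tau}{T^2}.$$
All coefficients of these forms lie in $(0,2)$.

Let $\Omega=\{-T,\dots,T\}$. The atoms of $\cF_{T-m}$ are $\Omega_m=\{-m,\dots,m\}$ and the remaining singletons. Once a scenario $j\ne0$ is revealed, trading is frictionless with prices $s_j$. On $\Omega_m$ at date $T-m$, the cone $K^{(m)}$ is generated by the $e_i$ together with
$$r_me_1-e_2,\ \ r_me_2-e_1\quad\text{if }m\ge1;\qquad\quad e_1-e_2,\ \ e_i-e_{i-1}\ (2\le i\le d)\quad\text{if }m=0.$$
Each $\beta_i$ is nonnegative on all these cones. By \eqref{eq:rates} and $r_{-m}=1/r_m$, the form $\alpha_j$ is nonnegative on $K^{(m)}$ whenever $m\ge|j|$.

Give each scenario $j\neq0$ a probability $\eps$ times that of scenario $0$. The martingale with $Z_T(0)=\alpha_0$ and $Z_T(j)=s_j$ is consistent, because its first two components agree on each atom $\Omega_m$. With $L=2/\eps$, let
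$$u_i(r)=L\min(r,0)\quad(i<d),\qquad u_d(r)=\min(Lr,r,1).$$
The sum $u(x)=\sum_iu_i(x_i)$ satisfies
\begin{equation}\label{eq:ubounds}
u\le1,\qquad u\le\beta_i,\qquad u\le\alpha_0,\qquad\eps u\le s_j+\eps.
\end{equation}
The value function for $z=(1+2T\eps)\one$ is
$$f(x)=\sup_{X\in A_T(x)}\Big\{u(X(0))+\eps\sum_{j\ne0}u(X(j))\Big\}.$$

\emph{Upper bounds.} From \eqref{eq:ubounds} we get $f\le1+2T\eps$ and $f\le\beta_i+2T\eps$. Now let $j\ge0$, fix a strategy starting from $x$, and let $x^{(m)}$ be its position on $\Omega_m$ after trading at date $T-m$. Then $\alpha_j(x^{(j)})\le\alpha_j(x)$, and for $1\le m\le j$,
$$\alpha_{m-1}(x^{(m-1)})+s_m(X(m))\le\alpha_{m-1}(x^{(m)})+s_m(x^{(m)})=\alpha_m(x^{(m)}).$$
Summing gives $\alpha_0(X(0))+\sum_{m=1}^js_m(X(m))\le\alpha_j(x)$. By \eqref{eq:ubounds}, $f\le\alpha_j+2T\eps$. For $j<0$, use the scenarios $-m$ instead.

\emph{Lower bounds.} Doing nothing gives $f(0)\ge0$. From each of the other points we attain $X(0)=e_d$ and $X(j)=0$ for $j\neq0$, which has value $1$. The identity
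$$y=\alpha_0(y)e_1+\sum_{i=2}^d(y_i+\dots+y_d)(e_i-e_{i-1})$$
shows that $x-e_d\in K^{(0)}$ whenever $\alpha_0(x)\ge1$ and all $\beta_i(x)\ge1$. This holds at every $w_i$ and $v_k$. It is therefore enough to hold one of these points on each $\Omega_m$, $m\ge1$, in such a way that $s_{\pm m}\ge0$.

From $w_i$ we simply wait, since $s_{\pm m}(w_i)=0$. From $v_k$ with $k\ge1$, we hold $v_{\min(k,m)}$ on $\Omega_m$. There $|\tau|\le(2m-1)\sigma$, so $s_{\pm m}\ge0$. To see that the trades are allowed, note that $v_{m+1}-v_m$ is annihilated by the $\beta_i$ and by $\alpha_m$, so it is a multiple of $r_me_1-e_2$. The multiple is positive because $\alpha_{m-1}$ is positive on both vectors, by \eqref{eq:slack} and \eqref{eq:rates}. The case $k\le0$ follows by exchanging the first two coordinates, which maps $v_k$ to $v_{1-k}$ and $s_m$ to $s_{-m}$, and preserves $K^{(m)}$ for $m\ge1$.
\end{proof}

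\begin{proof}[Proof of Theorem \ref{thm:dates}]
By Lemmas \ref{lem:upper} and \ref{lem:relax}, value functions of models with horizon $T$ and $2T+1$ scenarios fit $\Gamma_T$ arbitrarily well. If all of them belonged to $\cl\cV_d(T-1)$, then members of $\cV_d(T-1)$ would also fit $\Gamma_T$ arbitrarily well. This contradicts Lemmas \ref{lem:fit} and \ref{lem:lower}.
\end{proof}

Although the classes $\cV_d(T)$ never stop growing, their union is small.

\begin{theorem}\label{thm:never}
Let $d\ge2$ and, with the convention $x_0=0$, define $W\in\cW_d$ by
$$W(x)=\min_{0\le i\le d}\ \min\Big\{1+(2d+1)x_i,\ \ 2\sum_{j=1}^dx_j-x_i\Big\}.$$
There is $\eps_d>0$ such that
$$\max_{x\in[-2,2]^d}|f(x)-W(x)|\ge\eps_d\qquad\text{for all }T\ge0\text{ and all }f\in\cV_d(T).$$
Moreover, $\bigcup_T\cV_d(T)$ is nowhere dense in $\cW_d$.
\end{theorem}

\begin{proof}
Write $a_i=1+(2d+1)x_i$ and $b_i=2\sum_jx_j-x_i$ for $i\in N=\{0,\dots,d\}$. Put $e_0=-\one$, so that any $d$ of the vectors $e_0,\dots,e_d$ form a basis. For nonempty $J\subseteq N$, let
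$$t_J=\frac1{2|J|-1},\qquad x^J=t_J\sum_{i\in J}e_i\in[-1,1]^d.$$
With $c_J=1-(2d+1)t_J1_{\{0\in J\}}$, we compute
$$a_i(x^J)-c_J=(2d+1)t_J1_{\{i\in J\}},\qquad b_i(x^J)-c_J=t_J1_{\{i\notin J\}}.$$
Thus $x^J$ is incident to $a_i$ for $i\notin J$ and to $b_i$ for $i\in J$. We show that these data form a pinned and rigid configuration.

\emph{Pinned.} Suppose that the functions incident to $x^J$ have a common derivative in a direction $h$, and set $h_0=0$. Then $h_i$ takes one value $\mu$ on $J$ and one value $\nu$ off $J$. If $J=N$, this gives $h=0$. Otherwise,
$$(2d+1)\nu=2\big(|J|\mu+(d+1-|J|)\nu\big)-\mu,$$
which reduces to $\mu=\nu$. Again $h=0$.

\emph{Rigid.} Let $M$ vanish on $I$ and have column differences in $\cX(S)$. The difference of the columns of $b_i$ and $b_j$ is an affine function of the points. It vanishes at $x^N=0$ and at $x^{N\setminus\{k\}}=-e_k/(2d-1)$ for $k\ne i,j$. These points span the hyperplane $\{b_i=b_j\}$, so the function is $\kappa_{ij}(b_i-b_j)$ for some $\kappa_{ij}=\kappa_{ji}$. For distinct $i,j,k$, the three column differences around the triangle sum to zero, while $b_i-b_j$ and $b_j-b_k$ are independent. Hence $\kappa_{ij}=\kappa_{jk}=\kappa_{ki}$, and all these numbers have a common value $\kappa$.

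The $b$-columns of $M-\kappa S$ are therefore equal. Every point is incident to some $b_i$, so they vanish. The column of $a_i$ is now an affine function of the points. It vanishes at $e_j$ and at $(e_j+e_k)/3$ for distinct $j,k\ne i$, and these points affinely span $\R^d$. So $M=\kappa S$.

The first assertion now follows from Lemma \ref{lem:fit} and Proposition \ref{prop:trap}. The set of gap matrices of a function is unchanged by an invertible affine substitution $A$, by multiplication by $\lambda>0$, and by addition of an affine function $\ell$. The same argument therefore shows that
\begin{equation}\label{eq:copy}
\text{no function in $\cl\cH_d$ agrees with $\lambda\,W\circ A+\ell$ on $A^{-1}([-2,2]^d)$.}
\end{equation}
Given $f\in\cW_d$, let $\ell$ support $f$ at $0$, and for $\eta>0$ put
$$f_\eta(x)=\min\{f(x),\ \ell(x)-\eta+\eta^3W(x/\eta^2)\}.$$
Then $f_\eta\in\cW_d$, and $f_\eta\to f$ as $\eta\to0$ because $W$ is Lipschitz. On $[-2\eta^2,2\eta^2]^d$ we have $f\ge\ell-O(\eta^2)$, so for small $\eta$ the second term is the minimum there. By \eqref{eq:copy}, $f_\eta\notin\cl\cH_d$. Hence the closure of $\bigcup_T\cV_d(T)$ has empty interior in $\cW_d$.
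\end{proof}

The proof applies to all of $\cH_d$. It therefore also covers scenario-dependent component-wise utilities, random endowments and general convex trading cones, provided the maxima in the dynamic programming recursion are attained.

Our last result shows that both of the preceding theorems depend on keeping the number of assets fixed.

\begin{theorem}\label{thm:asset}
Let $\Phi$ be a set-valued map from $\R^d$ to $\R^q$ with convex graph, such that $\Phi(x)\subseteq\Phi(x')$ whenever $x\le x'$. Suppose that
$$\varphi(x,z)=\sup\{\ip zv:-v\in\Phi(x)\}$$
is finite for all $x\in\R^d$ and $z>0$. Then there are one-period models with $d+q$ assets whose values satisfy
$$V_n\big((x,0),(\one,z)\big)\to\varphi(x,z)$$
locally uniformly in $x\in\R^d$ and $z>0$. In particular, the functions $x\mapsto f(x,0)$ with $f\in\cV_{d+1}(1)$ are dense in $\cW_d$.
\end{theorem}

Taking $\Phi=\overline p$, we see that the entire set-valued value of any multistage problem with $d$ assets is recovered, in this sense, from one-period problems with $2d$ assets. The idea is the exact penalty formula $\min_jc_j=\max_v\{v+\sum_j\min(0,c_j-v)\}$, a relative of the formula for conditional value-at-risk in \cite{RU}. The variable $v$ is stored as a large position in the auxiliary assets. The work lies in producing all the penalties from one scenario-independent utility.

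\begin{proof}
The last assertion is the case $q=1$, $\Phi(x)=[-g(x),\infty)$ with $g\in\cW_d$. For the general case, both $V_n$ and $\varphi$ are concave-convex. By Lemma \ref{lem:relax}, it suffices to approximate $\varphi$ by a relaxed model at finitely many pairs $(x^j,z^j)$, $1\le j\le n$.

Fix $\eta>0$. Choose $v^j\in-\Phi(x^j)$ with $\ip{z^j}{v^j}\ge\varphi(x^j,z^j)-\eta$. Translating $\Phi$ corresponds to adding constants to the auxiliary utilities, so we may assume that all components of the $v^j$ lie in an interval $(0,R)$. Since $\varphi(\cdot,z^j)\in\cW_d$, a small perturbation of a supporting function at $x^j$ gives $\ell_j(x)=\ip{a^j}x-b_j$ with $a^j>0$ and
\begin{equation}\label{eq:tests}
\ell_j(x^j)\le\varphi(x^j,z^j)+\eta,\qquad\ell_j(x^i)\ge\varphi(x^i,z^j)\ge\ip{z^j}{v^i}\quad\text{for all }i.
\end{equation}
Number the pairs so that $t_j=b_j/a^j_1$ is nonincreasing in $j$.

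\emph{The model.} Let $\eps>0$ be small, and put $H=1/(\eps(1-\eps))$ and $L=\eps^{-2n}$. At date $0$, each auxiliary asset can be exchanged with asset $1$ at par, in both directions. Apart from discarding assets, the agent chooses $v\in\R^q$ and holds $(x,0)+H\sum_lv_l(e_1-e_{d+l})$. At date $1$ trading is frictionless, and there are $n+q$ scenarios.
\begin{itemize}
\item \emph{Test} $j$, for $1\le j\le n$, has weight $\eps^{2j-1}$ and prices $s^j=(a^j,\ a^j_1\one+z^j/H)$. The agent's wealth there is $\ip{a^j}x-\ip{z^j}v$.
\item \emph{Reward} $l$, for $1\le l\le q$, has weight $1$ and prices $p^l=\one-(1-\eps)e_{d+l}$. The wealth there is $\ip\one x+v_l/\eps$.
\end{itemize}
Probabilities are proportional to the weights. We absorb the normalizing constant into the utilities and compute with the weights. Components $1,d+1,\dots,d+q$ of the positive combination $\sum_js^j+\sum_l(\eps\sum_jz^j_l)p^l$ are equal. Dividing each of its terms by the probability of the corresponding scenario therefore gives the terminal value of a consistent pricing process. The utilities are
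\begin{gather*}
u_1(r)=\sum_{j=1}^n\eps^{-2j}\min(r-t_j,0),\qquad u_i(r)=L\min(r,0)\quad(2\le i\le d),\\
u_{d+l}(r)=\min(Lr,\eps^2r,R)\quad(1\le l\le q).
\end{gather*}
Fix $j$, take the endowment $(x^j,0)$, and write $u(X)=\ip{(\one,z^j)}{U(X)}$. All $O(\eps)$ terms below are independent of the strategy.

\emph{Upper bound.} For small $\eps$, a comparison of slopes in each coordinate gives
$$\eps^{2j-1}u(X)\le\ip{s^j}X-b_j+O(\eps),\qquad u(X)\le\eps z^j_l\big(\ip{p^l}X-t_1\big)$$
for all $X\in\R^{d+q}$. For the first inequality, the weighted slopes to the left of $t_j$ in coordinate $1$, and to the left of $0$ in the others, are at least of order $1/\eps$, while the weighted positive parts are $O(\eps)$. For the second, the auxiliary coordinates are handled by $u_{d+l}(r)\le\eps^2r$ and by $\eps^2z^j_{l'}\le\eps z^j_l\le Lz^j_{l'}$ for $l'\ne l$.

The other tests contribute at most $O(\eps)$, since $u\le R\ip\one{z^j}$. Whatever $v$ is chosen, the objective is thus at most
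$$\big(\ell_j(x^j)-\ip{z^j}v\big)+\sum_lz^j_lv_l+O(\eps)\le\varphi(x^j,z^j)+\eta+O(\eps).$$

\emph{Lower bound.} Choose $v=v^j$. By \eqref{eq:tests}, the wealth in test $i$ is at least $b_i$, which buys $t_ie_1$. This contributes $\eps^{2i-1}\sum_{h<i}\eps^{-2h}(t_i-t_h)=O(\eps)$. In reward $l$, buy $t_1e_1$ and put the remaining wealth into asset $d+l$. The amount $r$ bought satisfies $\eps^2r=v^j_l+O(\eps)\in(0,R)$, so this contributes $z^j_lv^j_l+O(\eps)$. The total is at least $\varphi(x^j,z^j)-\eta-O(\eps)$.

Taking first $\eta$ and then $\eps$ small completes the proof.
\end{proof}

For $q=1$ the number of auxiliary assets is optimal, by Theorem \ref{thm:never}. We do not know whether it can be reduced when $q\ge2$.

\section{An Example}

We illustrate the results with two assets and three periods. In the market of Lemma \ref{lem:upper}, the spread narrows from date to date along the main scenario. After each of the dates $0,1,2$, there is a small chance that prices jump to $s_m$, or to its mirror image, and stay there.
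$$\begin{array}{c|c|c|c|c}
\text{date}&m&\pi^{12}=\pi^{21}=r_m&18\,s_m&v_m\\\hline
0&3&13/11&(9,11)&(33/2,\,-27/2)\\
1&2&7/6&(5,7)&(9/2,\,-45/14)\\
2&1&21/19&(1,3)&(3/2,\,-1/2)
\end{array}$$
If no jump occurs, the assets trade at par at date $3$.

An agent endowed with $v_3$ is exactly solvent at prices $(9,11)$, but would not survive the larger jumps that may come later. At date $1$ she spends $12$ units of the first asset on $72/7$ units of the second, reaching $v_2$. At date $2$ she spends $3$ units on $19/7$ units, reaching $v_1$. At date $3$ she closes her short position and is left with one unit. She cannot afford to make these trades earlier, because the spread is too wide, or later, because of the jumps. The proof of Theorem \ref{thm:dates} shows that this gradual unwinding leaves a trace in the value function. For small $\eps$, no sequence of two-period models with two assets has value functions converging to hers.

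For two assets, the function of Theorem \ref{thm:never} is
$$W(x)=\min\{1,\ 1+5x_1,\ 1+5x_2,\ x_1+2x_2,\ 2x_1+x_2,\ 2x_1+2x_2\}.$$
One might suspect that it is unattainable only because the two assets are complements in some regions. However, \eqref{eq:copy} also excludes $\widetilde W(x)=W(x_1+2x_2,\,x_1+3x_2)$, which equals
$$\min\{1,\ 3x_1+7x_2,\ 3x_1+8x_2,\ 4x_1+10x_2,\ 1+5x_1+10x_2,\ 1+5x_1+15x_2\}.$$
Its six gradients are totally ordered. If the pieces $\ell$ and $\ell'$ are active at $x$ and $x'$, labelled so that $\nabla\ell\le\nabla\ell'$, then
$$\widetilde W(x\vee x')+\widetilde W(x\wedge x')\le\ell(x\vee x')+\ell'(x\wedge x')\le\ell(x)+\ell'(x')=\widetilde W(x)+\widetilde W(x').$$
So $\widetilde W$ is submodular, and the assets are substitutes everywhere. Still, no number of periods with two assets can approximate it, while one period with three assets can.

\end{document}
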